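# From 2×2 Squares To Global Optimality in Concurrent Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider zero-sum concurrent stochastic games with finitely many states and actions, and ask which local interactions remain well behaved when actions are deleted. Three 2×2 patterns give the answer. If no state contains the pattern of Everett's game, both players have positional optimal strategies for every parity objective. If the pattern of the Big Match is absent too, they have optimal strategies for the mean payoff and for every prefix-independent Borel objective. Excluding a third pattern makes the mean-payoff strategies positional. For classes of game forms closed under deleting actions, each condition is also necessary (for Borel objectives, when the forms carry no rewards). In particular, on such classes the infinite hierarchy of Bordais, Bouyer and Le Roux collapses to its first level.

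## 1 Introduction

In a concurrent game on a graph, each state carries a table, called a game form. Player $\mathsf A$ picks a row, Player $\mathsf B$ picks a column, and the resulting cell gives a distribution over the next states. Unlike in turn-based games, optimal strategies may fail to exist. Here are three examples, where $\mathsf A$ maximizes the average reward and a star ends the game with the indicated payoff:

$$
\begin{bmatrix}0&1^*\\1^*&0^*\end{bmatrix}\qquad
\begin{bmatrix}0&1\\1^*&0^*\end{bmatrix}\qquad
\begin{bmatrix}1&0\\0&1^*\end{bmatrix}
$$

The first is Everett's game [Eve57] and the second is the Big Match [Gil57, BF68]. Player $\mathsf A$ has no optimal strategy in either. In the third she has one, but no positional one, a phenomenon studied in [FTV98].

Following their work on other objectives [BBL21, BBL22], Bordais, Bouyer and Le Roux [BBL24] identified the class $\mathsf{ParO}$ of game forms that guarantee positional optimal strategies for both players in parity games. It is the intersection of a strict hierarchy $\mathsf{ParO}(0)\supsetneq\mathsf{ParO}(1)\supsetneq\cdots$, and they decide membership through the first-order theory of the reals.

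This class is sensitive to the removal of actions. Add to an arbitrary form a row and a column filled with one fresh outcome. Either player can then enforce that outcome, so the new form is in $\mathsf{ParO}$, however bad the original was. We therefore ask: *which game forms stay well behaved whichever actions are disabled, and does the hierarchy survive?*

**Theorem 1.** *Let $\mathcal C$ be a class of finite game forms closed under deleting rows and columns. Each guarantee below holds for both players in all finite arenas built on $\mathcal C$ if and only if no form in $\mathcal C$ contains a square of a listed type. In the second line, the forms are assumed to carry no rewards.*

| Objectives | Guarantee | Excluded types |
|---|---|---|
| all parity objectives | positional optimal strategies | 1 |
| all prefix-independent Borel sets | optimal strategies | 1, 2 |
| mean payoff | optimal strategies | 1, 2 |
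| mean payoff | positional optimal strategies | 1, 2, 3 |

Squares of types 1, 2 and 3 are 2×2 subforms patterned on the three games above (Definition 4). They can be detected in polynomial time. The "if" directions apply to individual games. For instance, if a player lacks an optimal strategy for some prefix-independent Borel objective, then some state contains the pattern of Everett's game or of the Big Match. Also, a form that fails at any level of the hierarchy has a 2×2 subform that fails at level 1 (Corollary 15).

The second line extends the existence of optimal strategies in turn-based games [GH10]. The fourth extends the existence of stationary optimal strategies under additive transitions [FTV07, BEGM13], a class that includes perfect-information and switching-control games. In both cases we obtain the largest possible class closed under deleting actions.

Our model for such statements is Shapley's theorem that a matrix has a saddle point when all its 2×2 submatrices do [Sha64]. One-shot games have other characterizations by forbidden subgames [BGMP10, Hol23]. We know of no earlier one for optimal strategies in stochastic games.

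## 2 Preliminaries and Game Forms

**Definition 2 (Game form).** A *game form* $F$ has finite non-empty sets $A$ of rows, $B$ of columns and $O$ of outcomes. Each pair $(a,b)$ has a *cell* $c(a,b)=(\mu(a,b),r(a,b))$, made of a distribution on $O$ and a real reward. The form is *rewardless* if $r=0$, as in [BBL24]. A *subform* keeps non-empty subsets of the rows and columns.

A *GF-strategy* is a distribution on a player's actions. We also let a non-zero non-negative vector stand for its normalization, and we extend $c$ bilinearly. For $h:O\to\mathbb R$ we write $h(\sigma,b)=\sum_o\mu(\sigma,b)(o)h(o)$. The value of a matrix game is denoted $\mathrm{val}$.

**Definition 3 (Arena).** An *arena* is a finite set $Q$ of states, with a game form $F(q)$ on the outcomes $Q$ at each state. It is *built on* $\mathcal C$ if each $F(q)$ either has a single cell or comes from a member of $\mathcal C$ by mapping outcomes to states.

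A strategy chooses a GF-strategy from the past states and actions. It is *positional* if it depends only on the current state.

For a Borel objective $W\subseteq Q^\omega$, the payoff is the probability of $W$. The objective is *prefix-independent* if adding or removing a finite prefix does not affect membership. The *parity* objective of $\mathsf{col}:Q\to\mathbb N$ asks that the largest color occurring infinitely often be even. For the *mean payoff*, the guarantees of $\mathsf A$ refer to the expected liminf of the average reward, and those of $\mathsf B$ to the expected limsup. Two strategies, one per player, are *optimal* if they guarantee the same number from every state.

Exchanging the players transposes the forms, replaces $r$ by $1-r$ and complements $W$.

We use two standard facts. A BSCC is a bottom strongly connected component of a Markov chain.

- **(F1)** Borel objectives have a value $v:Q\to[0,1]$ [Mar98, MS98]. If $W$ is prefix-independent, $v(q)$ is the value of the matrix game $v(a,b)$ in $F(q)$.
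- **(F2)** Finite Markov decision processes have deterministic positional optimal strategies for parity [CJH04] and for the mean payoff. If all BSCCs of all deterministic positional strategies have mean reward at least $-\varepsilon$, then some $h:Q\to\mathbb R$ satisfies $r+\mathbb E[h(q')]-h(q)\ge-\varepsilon$ at every state $q$ and action, where $q'$ is the next state [Put94, Chapter 9].

## 3 Squares

**Definition 4 (Squares).** Take rows $a\ne a'$, columns $b\ne b'$ and a set $X\subseteq O$. Write
$$\begin{bmatrix}c_{00}&c_{01}\\c_{10}&c_{11}\end{bmatrix}=\begin{bmatrix}c(a,b)&c(a,b')\\c(a',b)&c(a',b')\end{bmatrix},$$
and let $m_{ij}\in\mathbb R^X$ be the restriction to $X$ of the distribution in $c_{ij}$. This subform is a square of

- *type 1* if $m_{00}=0$, $m_{01}\ne0$, $m_{10}\ne0$, and $m_{11}$ is not a non-negative combination of $m_{01}$ and $m_{10}$;
- *type 2* if $m_{00}=m_{01}=0$, $c_{00}\ne c_{01}$, and $m_{10},m_{11}$ are linearly independent, or if the same holds after transposition;
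- *type 3* if $m_{00}=m_{01}=m_{10}=0$, $m_{11}\ne0$, and $c_{00}$ is not on the segment $[c_{01},c_{10}]$.

A form is *$k$-free* if it has no square of type at most $k$, for any $X$.

The set $X$ plays the role of the starred entries. Being $k$-free is preserved by taking subforms and by exchanging the players. It is also preserved by mapping outcomes to states: pull $X$ back, and note that the linear relations survive the mapping.

## 4 The main theorem

Theorem 1 is the conjunction of the next two statements.

**Theorem 5.** *Consider a finite arena whose forms are all $k$-free. Both players have:*

1. *positional optimal strategies for every parity objective, if $k=1$;*
2. *optimal strategies for every prefix-independent Borel objective, if $k=2$;*
3. *optimal strategies for the mean payoff that depend only on the state and the time, if $k=2$;*
4. *positional optimal strategies for the mean payoff, if $k=3$.*

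**Proposition 6** (Proof in Appendix A). *Every square is the only non-trivial form of an arena with the following property.*

- *Type 1: some player has no optimal strategy for a parity objective. The same holds for the mean payoff.*
- *Type 2: some player has no optimal strategy for the mean payoff. If the square is rewardless, the same holds for a prefix-independent Borel objective.*
- *Type 3: some player has no positional optimal strategy for the mean payoff.*

## 5 The proof

### 5.1 Big picture of the proof

At a single state, a player has several concerns of decreasing importance. She must first preserve the value, and then make progress towards winning. The minimax theorem fails in general for such lexicographic preferences [Fis71]. Subsection 5.2 shows that it holds, for suitable preferences, in $k$-free forms.

Subsection 5.3 reads these preferences off discounted approximations of the game, which gives items 1, 3 and 4. It draws on the asymptotic viewpoint of [BK76] and the color-dependent discounting of [dAHM03]. Subsection 5.4 proves item 2. It combines value slices, as in [BBL23], with Martin's determinacy argument and a tilting lemma for 2-free forms.

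### 5.2 Local determinacy

Fix a *ranking* $\rho:O\to\{0,\dots,d\}$. A *weighted cell* is a pair $(\mu,r)$ with $\mu\ge0$ and $\mu\ne0$. Its *rank* is the largest rank in the support of $\mu$. If this rank is $i\ge1$, its *head* is the restriction of $\mu$ to $\rho^{-1}(i)$. If the rank is $0$, its head is the whole cell.

**Definition 7 (Goal).** A *goal* specifies, for each rank $i$, a linear map $f_i$ and one inequality, $f_i(\text{head})\ge0$ or $f_i(\text{head})>0$. A weighted cell of rank $i$ is *good* if it satisfies this inequality, and *bad* otherwise. The goal has

- *type 1* if $f_i=0$ for all $i<d$, so that each of these ranks is entirely good or entirely bad;
- *type 2* if, for each $i<d$, either $f_i=0$ or the inequality is strict;
- *type 3* in all cases.

A GF-strategy $\sigma$ *wins on* a set of columns if $c(\sigma,b)$ is good for each $b$ in that set. It *wins* if it wins on $B$. The same terms apply to $\mathsf B$.

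Good cells are closed under sums and positive multiples, and so are bad cells. Hence a good sum has a good term, and it stays good when bad terms are removed.

For the next three lemmas, fix a $k$-free form, a goal of type $k$, and a rank $i\ge1$ that no cell exceeds. Let $X=\rho^{-1}(i)$. An *exit* is a weighted cell of rank $i$. A GF-strategy $\sigma$ is *safe* if every exit $c(\sigma,b)$ is good. Its *quiet columns* are those where it does not exit.

**Lemma 8.** *Let $\sigma$ be safe, with set of quiet columns $B_0$. Let $\sigma'$ be safe on $B_0$. Then there is a safe GF-strategy whose quiet columns are exactly the columns of $B_0$ where $\sigma'$ does not exit.*

*Proof.* Let $P$ be the set of rows with a good exit in some column of $B_0$. We show that $\sigma+\sigma'|_P$ works.

Let $b\in B_0$. If $\sigma'$ does not exit at $b$, neither does $\sigma+\sigma'|_P$. If it does, then $\sigma'|_P$ still has a good exit at $b$, since only bad exits and non-exits were removed.

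Let $b'\notin B_0$. Some row $a$ in the support of $\sigma$ has a good exit at $b'$. Take $a'\in P$, with a good exit at $b\in B_0$. The cell $(a,b)$ does not exit. Since there is no square of type 1, the $X$-part of $c(a',b')$ is a non-negative combination of the heads of $c(a,b')$ and $c(a',b)$. So $c(a',b')$ is either a good exit or no exit. Thus $\sigma+\sigma'|_P$ has a good exit at $b'$. ∎

Now let $\sigma$ be safe with $B_0\ne\emptyset$, and let $A_0$ be the set of rows with no exit on $B_0$. It contains the support of $\sigma$. Call two rows of $A_0$ *twins* if they have the same ranks on $B_0$ (when $k=1$), or the same cells on $B_0$ (when $k\ge2$).

For each twin class $K$, let $\sigma_K$ be $\sigma$ conditioned on $K$ if $\sigma(K)>0$, and any row of $K$ otherwise. A mixture of the $\sigma_K$ is called *regular*. If $x$ is supported in $A_0$ and wins on $B_0$, then so does its *regularization* $\sum_Kx(K)\sigma_K$.

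**Lemma 9.** *Regular GF-strategies are safe.*

*Proof.* Fix $b'\notin B_0$. We claim that if $a,a'\in A_0$ are not twins and both exit at $b'$, then these two exits have proportional heads. For $k\ge2$, we would otherwise have a square of type 2.

For $k=1$, say that $c(a,b)$ has rank $j$ and $c(a',b)$ has larger rank, where $b\in B_0$. Restrict all cells to the outcomes of rank above $j$. Since there is no square of type 1, the restriction of $c(a',b')$ is a combination of those of $c(a,b')$ and $c(a',b)$. The last one vanishes on $X$, which proves the claim.

So either all rows of $A_0$ that exit at $b'$ lie in one class, or all their heads are proportional. In both cases, the $X$-part of each $c(\sigma_K,b')$ is a non-negative multiple of the head of $c(\sigma,b')$. ∎

**Lemma 10 (Extension).** *If $\sigma$ is safe and some GF-strategy $\sigma'$ wins on its quiet columns, then some GF-strategy wins.*

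*Proof.* By Lemma 8, we may assume that $\sigma'$ does not exit on $B_0$. If $B_0=\emptyset$, then $\sigma$ wins. Otherwise the regularization of $\sigma'$ wins on $B_0$.

We will choose a regular $x$ that wins on $B_0$. By Lemma 9, it then suffices to show that $c(x,b')$ is good for each $b'\notin B_0$ where $x$ does not exit. For such a column, let $a$ be a row in the support of $\sigma$ that exits at $b'$. This row is not in the support of $x$.

*Case $k\le2$.* Choose $x$ with maximal support. Let $K$ be the class of $a$. There is $b\in B_0$ such that the rank $m$ of $c(a,b)$ exceeds that of $c(x,b)$. Indeed, otherwise $x+\varepsilon\sigma_K$ would win on $B_0$ for small $\varepsilon>0$, because the goal has type at most 2.

Let $a'$ be in the support of $x$, and let $j,j'$ be the ranks of $c(a',b)$ and $c(a',b')$. The rows $a',a$ and the columns $b,b'$ carry the ranks
$$\begin{bmatrix}j&j'\\m&i\end{bmatrix},\qquad j<m<i,\quad j'<i.$$

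If $j<j'$, the outcomes of rank above $j$ give a square of type 1, since no combination of ranks $j'$ and $m$ has rank $i$. If $j'<j$, the outcomes of rank above $j'$ give one too, since no non-negative combination of ranks $j$ and $i$ has rank $m$. Hence $j=j'$.

For $k=1$, it follows that $c(x,b')$ has the same rank as $c(x,b)$, so it is good. For $k=2$, restrict $c(a,b)$ and $c(a,b')$ to the ranks above $j$. The results are linearly independent, so $c(a',b')=c(a',b)$. Thus $c(x,b')=c(x,b)$ is good.

*Case $k=3$.* As there is no square of type 3, every $a'$ in the support of $x$ and every $b\in B_0$ satisfy
$$c(a',b)\in[c(a',b'),\,c(a,b)].\tag{1}$$
Let $U$ be the set of rows in the support of $\sigma$ whose cells on $B_0$ are all good.

If $U\ne\emptyset$, take $x=\sigma|_U$, which is regular and wins on $B_0$. Since $a\notin U$, some $c(a,b)$ with $b\in B_0$ is bad. By (1), $c(a',b')$ is then good for every $a'\in U$.

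If $U=\emptyset$, choose $x$ using as few classes as possible. Suppose that $c(a_1,b')$ is bad for some $a_1$ in its support. Move the weight of each class onto one of its rows in the support of $x$, using $a_1$ for its own class. This does not change the cells on $B_0$. Split the result as $y^++y^-$, according to whether a row is good or bad at $b'$. Then $y^-\ne0$. Let $b\in B_0$.

- If $c(a,b)$ is bad, then $c(y^-,b)$ is bad by (1). So $y^+\ne0$ and $c(y^+,b)$ is good. This case occurs for some $b$, since $a\notin U$.
- If $c(a,b)$ is good, then $c(y^+,b)$ is good by (1).

The regularization of $y^+$ therefore wins on $B_0$ with fewer classes, a contradiction. So all rows used by $x$ are good at $b'$. ∎

**Proposition 11.** *Let $F$ be $k$-free, and give each player a goal of type $k$ for the same ranking. Assume that each rank $i$ has a linear map $\varphi_i$ such that weighted cells of rank $i$ are good for $\mathsf A$ when $\varphi_i(\mathrm{head})\ge0$, and good for $\mathsf B$ when $\varphi_i(\mathrm{head})<0$. Then some player has a winning GF-strategy.*

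*Proof.* We use induction on $|A|+|B|$. Let $i$ be the largest rank of a cell. Let $M(a,b)$ be $\varphi_i$ of the head of $c(a,b)$ if this cell has rank $i$, and $0$ otherwise. If $i=0$, apply the minimax theorem to $M$.

Otherwise, let $e$ be the indicator vector of the rows that contain an exit. By Farkas' lemma,
$$\exists\sigma\ge0:\ \sigma M\ge0,\ \sigma\cdot e>0\qquad\text{or}\qquad\exists\tau\ge0:\ M\tau\le-e.\tag{2}$$
So one of the players has a safe GF-strategy that exits somewhere. Say it is $\mathsf A$, with quiet columns $B_0\ne B$; the other case is symmetric.

If $B_0=\emptyset$, she wins. Otherwise apply the induction hypothesis to $A\times B_0$. If $\mathsf B$ wins there, he wins in $F$. If $\mathsf A$ wins there, Lemma 10 applies. ∎

### 5.3 Parity and mean payoff

We prove items 1, 3 and 4 of Theorem 5 together. For parity, reset all rewards at $q$ to $1$ if $\mathsf{col}(q)$ is even and to $0$ otherwise. This does not affect 1-freeness. For the mean payoff, let $\mathsf{col}=0$.

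**Discounting.** Put $\lambda_n(q)=n^{\mathsf{col}(q)-\max\mathsf{col}-1}$. The map sending $w:Q\to\mathbb R$ to
$$q\mapsto\frac{\mathrm{val}\,[\lambda_n(q)r(a,b)+w(a,b)]}{1+\lambda_n(q)},$$
computed in $F(q)$, is a contraction. Its fixed point $v_n$ lies between the extreme rewards. With $\Delta_q(q')=v_n(q')-v_n(q)$, it satisfies
$$\mathrm{val}\,\big[\lambda_n(q)\,(r(a,b)-v_n(q))+\Delta_q(a,b)\big]=0.\tag{3}$$

Pass to a subsequence along which $v_n$ converges to some $v$, and each $\Delta_q(q')$ is always positive, always zero or always negative. We also require that all ratios between the non-zero sequences $|\Delta_q(q')|$ and $\lambda_n(q)$ converge in $[0,\infty]$. These sequences are then totally preordered by order of magnitude.

We show that $\mathsf A$ guarantees $v$. Exchanging the players (and adding 1 to the colors, for parity) preserves $\lambda_n$ and turns $v_n$ into $1-v_n$. So $\mathsf B$ then guarantees $v$ too.

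**The goals at a state $q$.** For parity, if $v(q)=0$ we let $\mathsf A$ play arbitrarily at $q$. In all other cases, call $q'$ *near* if $\Delta_q(q')=O(\lambda_n(q))$ when $\mathsf{col}(q)$ is even, and if $\Delta_q(q')=o(\lambda_n(q))$ when it is odd. Rank the states as follows.

- Near states have rank $0$.
- The other states with $v(q')=v(q)$ are grouped by the order of magnitude of $|\Delta_q(q')|$, in increasing order. In the $j$-th group, negative differences get rank $2j-1$ and positive ones get rank $2j$.
- States with $v(q')\ne v(q)$ get a further, top rank $d$.

A cell of rank $d$ is good for $\mathsf A$ if $\sum_{q'}\mu(q')(v(q')-v(q))\ge0$, and for $\mathsf B$ otherwise. An intermediate rank is good for $\mathsf A$ if it is even, and for $\mathsf B$ if it is odd. For parity, rank $0$ is good for $\mathsf A$ if $\mathsf{col}(q)$ is even, and for $\mathsf B$ otherwise.

For the mean payoff, define on cells of rank $0$
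$$\varphi_0(\mu,r)=r+\sum_{q'}\mu(q')\Big(\lim_n\frac{\Delta_q(q')}{\lambda_n(q)}-v(q)\Big).$$
Such a cell is good for $\mathsf B$ if $\varphi_0<0$. If $k=3$, it is good for $\mathsf A$ if $\varphi_0\ge0$, and we set $\varepsilon=0$. If $k=2$, we fix $\varepsilon>0$, and it is good for $\mathsf A$ if $\varphi_0+\varepsilon\mu(Q)>0$.

These goals have type $k$ and satisfy the assumption of Proposition 11. For a rank that belongs entirely to one player, take $\varphi_i$ to be plus or minus the total mass.

**Player $\mathsf A$ wins locally.** Suppose that $\mathsf B$ wins with $\tau$. Consider the expression in (3) at $(a,\tau)$, for any row $a$.

- If $c(a,\tau)$ has rank $d$, the expression has a negative limit.
- If it has an odd intermediate rank, the terms of largest order in $\Delta_q(a,\tau)$ are all negative. The reward term is of smaller order if $\mathsf{col}(q)$ is even, and non-positive if it is odd.
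- If it has rank $0$, the expression divided by $\lambda_n(q)$ tends to $-v(q)<0$ for parity, and to $\varphi_0<0$ for the mean payoff.

This contradicts (3) for large $n$. So $\mathsf A$ has a winning GF-strategy $\sigma_q$. Under the positional strategy $(\sigma_q)_q$, the process $v(q_t)$ is a submartingale against every opponent.

**The BSCCs.** Fix a deterministic positional reply and a BSCC $H$. By the submartingale property, $v$ is a constant $u$ on $H$. Let $\Lambda_n$ be $\lambda_n$ at the largest color of $H$.

For the mean payoff, call a sequence *small* if it is $O(\Lambda_n)$. For parity, suppose towards a contradiction that $u>0$ and that the largest color of $H$ is odd, and call a sequence small if it is $o(\Lambda_n)$. In both cases, $\Delta_q(q')$ is small whenever $q\in H$ and $q'$ is near $q$.

Let $q^*$ maximize $v_n$ on $H$. Let $T$ be the set of $q\in H$ such that $v_n(q^*)-v_n(q)$ is small. Suppose that $q\in T$ has a successor $q'\notin T$. Then $\Delta_q(q')$ is not small, so the cell played at $q$ has an intermediate rank. This rank is even. Hence some successor $q''$ has $\Delta_q(q'')>0$, of order at least $|\Delta_q(q')|$. But $\Delta_q(q'')\le v_n(q^*)-v_n(q)$ is small, a contradiction. So $T=H$.

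For parity, a state of largest color in $H$ now has only near successors. Its cell has rank $0$ and is bad for $\mathsf A$, a contradiction. Thus every BSCC with $u>0$ is winning, and $\mathsf A$ wins with probability at least $\mathbb P(\lim v(q_t)>0)\ge v(q_0)$. By (F2), this proves item 1.

For the mean payoff, all cells played in $H$ have rank $0$. Put $g(q)=\lim_n(v_n(q)-v_n(q^*))/\Lambda_n$. Then $r-u+\mathbb E[g(q')]-g(q)\ge-\varepsilon$ on $H$, so $H$ has mean reward at least $u-\varepsilon$. Applying (F2) to the rewards $r-v(q)$ gives $h$ such that
$$r(\sigma_q,b)-v(q)+h(\sigma_q,b)-h(q)\ge-\varepsilon\qquad\text{for all }q,b.\tag{4}$$

**Conclusion for the mean payoff.** If $k=2$, let $\sigma^j$ and $h_j$ correspond to $\varepsilon=1/j$. At time $t$, play $\sigma^{j(t)}$, where $j(t)$ increases to infinity so slowly that $\sum_{j\le j(t)}\|h_j\|_\infty=O(t^{1/4})$. If $k=3$, use the strategy and the function for $\varepsilon=0$ at all times. Let
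$$Y_t=r_t-v(q_t)+h_{j(t)}(q_{t+1})-h_{j(t)}(q_t).$$
These variables are $O(t^{1/4})$. By (4), their conditional expectations are at least $-1/j(t)$, or at least $0$ if $k=3$. By the strong law for martingale differences, their averages have non-negative liminf almost surely. The $h$-terms up to time $t$ telescope to $O(t^{1/4})$.

So the liminf of the average reward is almost surely at least $\lim v(q_t)$, whose expectation is at least $v(q_0)$. This proves items 3 and 4. ∎

### 5.4 Prefix-independent objectives

We erase the rewards, which preserves 2-freeness. A general objective may not tolerate a fixed error at each step. The next lemma gives an error of second order, which a convex potential can absorb.

**Lemma 12** (Tilting, proof in Appendix B). *Let $F$ be rewardless and 2-free, with $X,\sigma,B_0,A_0$ as in Lemma 9. There is $L\ge0$ with the following property. Let $h:O\to[-1,1]$ vanish on $X$, and suppose that some distribution $x$ on $A_0$ has $h(x,b)\ge0$ for all $b\in B_0$. Then some regular $z$ satisfies*
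$$\big(h+\tfrac14h^2+L\,\mathbb 1_X\big)(z,b)\ge0\qquad\text{for all }b\in B.$$

A *certificate* for a player from $q_0$ is a map $g:q_0Q^*\to[0,1]$ with three properties:

- $g(q_0)>0$;
- after each path $\pi$, the player has a GF-strategy ensuring $\mathbb E[g(\pi q')]\ge g(\pi)$;
- every infinite sequence of states along which $g$ stays positive is winning for that player.

**Lemma 13** (Martin, proof recalled in Appendix C). *In a finite arena with a Borel objective, from each state some player has a certificate.*

*Proof of item 2.* By symmetry, we only treat $\mathsf A$. Let $v$ be the value, and fix a slice $S=v^{-1}(u)$ with $u>0$. Give rank $0$ to $S$ and rank $1$ to $X=Q\setminus S$. An exit is good for $\mathsf A$ if its expectation of $v-u$ is non-negative, and good for $\mathsf B$ otherwise. The goals at rank $0$ play no role.

**The residual arena.** At $q\in S$, Player $\mathsf A$ has a safe GF-strategy by (F1). Choose one, $\sigma$, whose set $B_0$ of quiet columns is minimal. If $B_0=\emptyset$, call $q$ an *escape state*.

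Otherwise, by Lemma 8, no GF-strategy that is safe on $B_0$ exits there. Apply (2) to $A\times B_0$. It gives a GF-strategy $\tau$ on $B_0$ that is safe for $\mathsf B$ and whose quiet rows are exactly $A_0$. (If $A_0=A$, take any $\tau$ on $B_0$.) The columns with no exit on $A_0$ are exactly $B_0$. So Lemmas 9 and 12 apply to both players, with the same subform $A_0\times B_0$.

Let $\mathcal R$ be the arena on $S$ with these subforms, in which escape states are absorbing. In $\mathcal R$, Player $\mathsf A$ wins if the play is in $W$ or visits an escape state.

**Attempts.** Suppose that a player has a certificate $g$ in $\mathcal R$ from $q_0$. This player can make the following *attempt* in the original arena. After a path $\pi$, play the regular GF-strategy that Lemma 12 gives for $h(q')=g(\pi q')-g(\pi)$, $q'\in S$. Stop when the play leaves $S$, when $g$ vanishes, or at an escape state.

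Take $L$ large enough for all states. Let $\Phi=e^{g(\pi)}-1$ inside $S$, and $\Phi=e(1+L)$ upon leaving $S$. Since $e^h\ge1+h+h^2/4$ on $[-1,1]$, the next value $\Phi'$ satisfies
$$\mathbb E[\Phi'+1]\ge e^{g(\pi)}\Big(1+\big(h+\tfrac14h^2+L\mathbb 1_X\big)(z,b)\Big)\ge\Phi+1.$$
So the stopped process is a bounded submartingale with a positive start. Hence there is $\kappa>0$, independent of the opponent, such that with probability at least $\kappa$ the attempt does not end with $g=0$.

**Player $\mathsf B$ has no certificate.** Suppose that he has one. Let him make an attempt, and play $\varepsilon$-optimally once it stops. He cannot reach an escape state while $g$ stays positive, since $g$ would remain positive along the self-loop in $\mathcal R$. He wins if the attempt lasts forever.

His regular GF-strategies are mixtures of finitely many safe ones. So there is $\eta>0$ such that, conditionally on leaving $S$, the expected value of the state reached is at most $u-\eta$. The probability of $W$ is therefore at most $u-\kappa\min(\eta,u)+\varepsilon$. For small $\varepsilon$, this contradicts $v(q_0)=u$.

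**The optimal strategy.** By Lemma 13, $\mathsf A$ has a certificate from every state of every positive slice. She makes attempts one after another. When an attempt stops at an escape state, she first plays $\sigma$ once, which leaves the slice with probability bounded away from $0$. At states of value $0$ she plays arbitrarily.

All these choices are safe, so $v(q_t)$ is a submartingale. It takes finitely many values, so it is almost surely eventually constant. Each attempt lasts forever or leads out of its slice with conditional probability bounded away from $0$. Hence there are almost surely finitely many attempts.

If $\lim v(q_t)>0$, the last attempt lasts forever, and the play is in $W$ by prefix-independence. Thus $\mathbb P(W)\ge\mathbb P(\lim v(q_t)>0)\ge v(q_0)$. ∎

## 6 Square-free game forms

### 6.1 Some square-free game forms

**Proposition 14.** *The following holds for arbitrary rewards.*

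1. *A form is 3-free if each $\mu(a,b)$ is the normalization of $\nu(a)+\nu'(b)$, for non-negative vectors $\nu(a)$ and $\nu'(b)$. It is also 3-free if all its cells have the same support.*
2. *A form with at most two outcomes is 2-free.*
3. *A form is 1-free if the support of a cell depends only on its row.*

*Proof.* In the first case of item 1, every 2×2 subform satisfies a relation $\alpha m_{00}+\delta m_{11}=\beta m_{01}+\gamma m_{10}$ with positive coefficients. This excludes all three types. With equal supports, $m_{00}=0$ forces all $m_{ij}=0$. In item 2, $m_{00}=0$ forces $|X|\le1$. In item 3, it forces $m_{01}=0$. ∎

The first family describes races: each player chooses rates towards the outcomes, and the first exponential clock to ring decides. Additive transitions are the case where each player's total rate does not depend on the action. Theorem 5 allows different families at different states.

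### 6.2 Deciding if a game form is square-free

A square remains a square when $X$ is enlarged, as long as the prescribed cells still avoid $X$. So it suffices to test the complement of the union of their supports. For rational entries, $k$-freeness is therefore decidable in polynomial time, by $O(|A|^2|B|^2)$ linear tests with at most two unknowns each.

### 6.3 Hierarchy

Recall from [BBL24] that $\mathsf{ParO}$ is tested on parity games with one non-trivial state, in which each outcome either ends the game with a value in $[0,1]$ or leads back through a colored state. The tests for $\mathsf{ParO}(1)$ include the following: a player who loses by looping forever must have a positional optimal strategy.

**Corollary 15.** *For a rewardless form $F$, the following are equivalent:*

1. *all subforms of $F$ are in $\mathsf{ParO}$;*
2. *all 2×2 subforms of $F$ are in $\mathsf{ParO}(1)$;*
3. *$F$ has no square of type 1.*

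*Proof.* Item 1 implies item 2 by definition. The parity game built in Appendix A from a square of type 1 is a test for $\mathsf{ParO}(1)$, so item 2 implies item 3. Theorem 5 shows that item 3 implies item 1. ∎

## Appendix A. Proof of Proposition 6

The arguments adapt those of [Eve57, BF68]. Place the square at a central state, and call each visit to it a *round*. An outcome $o\notin X$ leads back through a trivial state with reward $s(o)$. An outcome $o\in X$ *terminates* the game with payoff $p(o)\in(0,1)$. That is, it leads with probability $p(o)$ to a winning sink of reward $1$, and otherwise to a losing sink of reward $0$.

**Type 1.** The normalization of $m_{11}$ is not on the segment between the normalizations of $m_{01}$ and $m_{10}$. By separation, we can choose $p$ so that the conditional termination payoffs satisfy $p_{11}<\min(p_{01},p_{10})$. Up to exchanging the players, $u:=p_{01}\le p_{10}$. Make looping forever losing for $\mathsf A$, either by color $1$ or by rewards $s$ so low that the average is negative.

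Playing $a'$ with a fixed small probability guarantees nearly $u$. Playing $b'$ forever holds $\mathsf A$ to $u$. So the value is $u$.

Consider any strategy of $\mathsf A$. If it never plays $a'$ against the constant column $b$, it gets at most $0$. Otherwise, $\mathsf B$ switches to $b'$ forever at the first round where $a'$ has positive probability. The payoff is then less than $u$.

**Type 2.** Up to exchanging the players, row $a$ avoids $X$. Since $c_{00}\ne c_{01}$, we can choose $s$ and order the columns so that a round with row $a$ has expected total reward $1-\delta$ against $b$ and $1+\delta$ against $b'$, with $\delta>0$. By linear independence, we can choose $p$ such that
$$m_{10}\cdot(p-\tfrac12)=\gamma,\qquad m_{11}\cdot(p-\tfrac12)=-\gamma,\qquad\gamma>0.$$
We treat together the mean payoff and the objective $W=\{\sum_{t\le n}(r_t-\frac12)\to+\infty\}$. For a rewardless square, $W$ is a prefix-independent Borel set of state sequences. Let $\xi_n$ be the total reward of round $n$ minus $1$.

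The uniform strategy of $\mathsf B$ guarantees $1/2$. Indeed, termination then pays $1/2$ on average. Without termination, $a'$ is almost surely played finitely often, and $\sum\xi_n$ eventually follows a centered random walk with bounded steps.

For $\mathsf A$, put $R_0=0$ and $R_{n+1}=\max(0,R_n+\xi_n)$. She plays $a'$ with probability $x_n=(\delta/\gamma)\varepsilon^2e^{-\varepsilon R_n}$. Let $\Phi_n$ be $\frac12-\varepsilon e^{-\varepsilon R_n}$ before termination, and the termination payoff afterwards. Read the upper signs below against $b$ and the lower signs against $b'$.

- Row $a'$ increases $\Phi_n$ in expectation by at least $\pm\gamma-O(\varepsilon^2)$.
- Row $a$ increases it in expectation by at least $\gamma x_n(\mp1-O(\varepsilon))$.

The drift is thus at least $-O(\varepsilon)x_n$. A round terminates with probability at least $\alpha x_n$, for a constant $\alpha>0$, so $\mathbb E\sum x_n\le1/\alpha$. Hence without termination $R_n\to\infty$ almost surely, so $\sum\xi_n\to+\infty$ and the payoff is at least $1/2$. The expected payoff is therefore at least $\mathbb E[\lim\Phi_n]\ge\frac12-O(\varepsilon)$, and the value is $1/2$.

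A strategy that never plays $a'$ against the constant column $b$ gets less than $1/2$. Against any other strategy, $\mathsf B$ plays $b$ until the first round where $a'$ has positive probability, plays $b'$ in that round, and plays uniformly afterwards. The payoff is again less than $1/2$.

**Type 3.** Separate $c_{00}$ strictly from $[c_{01},c_{10}]$ by a linear map. By a perturbation, its coefficient on the reward may be taken non-zero. This gives $s$ such that $\ell=(r+\mu\cdot s)/2$ at $c_{00}$ is strictly above, or strictly below, its values at both $c_{01}$ and $c_{10}$. Up to exchanging the players, it is above. Shift $s$ so that $\ell(c_{00})=1/2$, and take $p=1/2$.

Column $b$ holds $\mathsf A$ to $1/2$. Playing $a'$ with a fixed small probability guarantees nearly $1/2$, by (F2). So the value is $1/2$. A positional strategy gets less than $1/2$ against $b$ if it uses $a'$, and against $b'$ if it does not. ∎

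## Appendix B. Proof of Lemma 12

Treat each twin class $K$ as the row $\sigma_K$, and replace $x$ by its regularization. For $b'\notin B_0$, let $E_{b'}\ne\emptyset$ be the set of classes that exit at $b'$, and let $N_{b'}$ be the set of the others. Let $p$ be the least positive probability in $F$, and put $C=4/p$. Below, $h^2(K,b)$ is the expectation of $h^2$.

**A second-order inequality.** For $K\in N_{b'}$, $K'\in E_{b'}$ and $b\in B_0$, we claim that
$$\big(h(K,b')-h(K,b)\big)\big(h(K,b)-h(K',b)\big)\ge-C\,h^2(K,b).\tag{5}$$
Twins agree at $b$. By linearity, it suffices to prove (5) for a row $a'$ in the support of $\sigma_K$ and a row $a\in K'$ that exits at $b'$.

The left side is $0$ if $c(a',b)$ equals $c(a',b')$ or $c(a,b)$. Otherwise, let $S_0,S_1,S_2$ be the supports of $c(a',b)$, $c(a',b')$ and $c(a,b)$. They all avoid $X$, while $c(a,b')$ meets $X$.

If $S_2\not\subseteq S_0\cup S_1$, the complement of $S_0\cup S_1$ gives a square of type 2. So $S_2\subseteq S_0\cup S_1$, and symmetrically $S_1\subseteq S_0\cup S_2$. Thus $S_1\setminus S_0=S_2\setminus S_0$. If this set were non-empty, the complement of $S_0$ would give a square of type 1.

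Hence $S_1,S_2\subseteq S_0$. The left side of (5) is then at least $-4\max_{S_0}h^2\ge-Ch^2(a',b)$.

**The tilt.** Let $\theta=1/(8C|B|)$ and $D_{b'}(z)=-\sum_{K\in N_{b'}}z(K)h(K,b')$. We apply Kakutani's theorem to triples $(z,\kappa,y)$. Here $z\ge0$ is a vector on the classes with mass at most $2$, each $\kappa_{b'}$ lies in $[0,\theta]$, and each $y_{b'}$ is a distribution on $E_{b'}$. The images of $(z,\kappa,y)$ are the triples $(z',\kappa',y')$ such that
$$z'(K)=\frac{x(K)+\theta\sum_{b'}D_{b'}(z)^+\,y_{b'}(K)}{1-\sum_{b':K\in N_{b'}}\kappa_{b'}h(K,b')},\tag{6}$$
each $\kappa'_{b'}$ maximizes $\kappa'_{b'}D_{b'}(z)$, and $z|_{E_{b'}}=z(E_{b'})\,y'_{b'}$.

The mass of $z'$ is at most $(1+2\theta|B|)/(1-\theta|B|)\le2$. The correspondence has a closed graph and non-empty convex values, so it has a fixed point. There $\kappa_{b'}D_{b'}(z)=\theta D_{b'}(z)^+$, and (6) becomes
$$z=x+\sum_{b'\notin B_0}\kappa_{b'}\sum_{K\in N_{b'}}z(K)\,h(K,b')\,(\mathbb 1_K-y_{b'}).\tag{7}$$
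In particular, $z$ has mass $1$.

**Columns $b'\notin B_0$.** The denominators in (6) are at most $2$, so $z(E_{b'})\ge\theta D_{b'}(z)^+/2$. Hence
$$h(z,b')\ge-D_{b'}(z)-z(E_{b'})\ge-(2/\theta+1)\,z(E_{b'}).$$
The probability of $X$ is at least $p'z(E_{b'})$, where $p'$ is the least positive exit probability of a class. So $L=(2/\theta+1)/p'$ works.

**Columns $b\in B_0$.** Fix $b'\notin B_0$, and write $H_K=h(K,b)$ and $Y=h(y_{b'},b)$. Averaging (5) over $y_{b'}$ gives
$$\begin{aligned}
\sum_{K\in N_{b'}}z(K)h(K,b')(H_K-Y)&\ge\sum_{K\in N_{b'}}z(K)H_K(H_K-Y)-Ch^2(z,b)\\
&\ge-Y\big(h(z,b)-z(E_{b'})Y\big)-Ch^2(z,b)\\
&\ge-|h(z,b)|-Ch^2(z,b).
\end{aligned}$$
By (7) and $h(x,b)\ge0$, we get $h(z,b)\ge-\frac12|h(z,b)|-\frac18h^2(z,b)$. This implies $h(z,b)\ge-\frac14h^2(z,b)$. ∎

## Appendix C. Proof of Lemma 13

This is the argument of [Mar98]. We recall it because we need certificates that depend on states only.

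Two players I and II play a perfect-information game on pairs $(\pi,t)$, starting from $(q_0,\frac12)$. Player I picks $f:Q\to[0,1]$ whose matrix game at the last state of $\pi$ has value at least $t$. Player II picks $q'$ with $f(q')>0$, and the play moves to $(\pi q',f(q'))$. Player I wins if the resulting sequence of states is in the objective. This game is determined [Mar75].

If I has a winning strategy, let $g(\pi)$ be the number it pairs with $\pi$, and $0$ if it never reaches $\pi$. This is a certificate for $\mathsf A$.

Suppose that II has a winning strategy. We inductively attach to some paths $\pi$ a finite play consistent with it, ending in $(\pi,t(\pi))$. We set $g(\pi)=\max(0,\,1-t(\pi)-2^{-|\pi|-1})$ on these paths, and $g=0$ elsewhere. So $g(q_0)=1/4$.

Given the play attached to $\pi$, let $f^*(q')$ be the infimum of $f(q')$ over the legal moves $f$ that II answers with $q'$. Let $f^*(q')=1$ if there is no such move. The matrix game of $f^*$ has value at most $t(\pi)$. Otherwise $\max(f^*-\delta,0)$ would be legal for small $\delta>0$, and the answer to it would contradict the definition of $f^*$.

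Whenever some move is answered with $q'$, extend the play by such a move with $f(q')\le f^*(q')+2^{-|\pi|-2}$, and attach the result to $\pi q'$. Then
$$g(\pi q')\ge1-f^*(q')-2^{-|\pi|-1}\qquad\text{for all }q'.$$
So an optimal GF-strategy of $\mathsf B$ for $f^*$ ensures $\mathbb E[g(\pi q')]\ge g(\pi)$. A sequence along which $g$ stays positive comes from a play won by II. Hence $g$ is a certificate for $\mathsf B$. ∎
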